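# Optimal Override Rates for Learned Controllers on Linear Plants: A Convex Duality Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often a sampled-data safety filter must override a learned controller of which only the range is known. For a linear plant and a compact convex safe set satisfying a strict barrier condition, the best worst-case override rate converges, as the sampling period tends to zero, to the value of a convex program. Memoryless state triggers come arbitrarily close to this value. Suppose further that the plant is stabilizable and undisturbed, the origin is interior to the safe set, and the controller may use all of a symmetric convex input set. Then the limiting rate of every non-Hurwitz plant lies between 1/3 and 1/2, and we characterize when it equals 1/2. In the limit of large safe sets, the possible rates are exactly $\{0\}\cup[1/3,1/2]$, and the single-input harmonic oscillator has rate 1/3.

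## I. Introduction

Learned controllers are cheap to evaluate online but rarely come with a safety proof. They are therefore deployed behind a filter, often built from a control barrier function [2], that may replace their output. Each replacement costs computation and discards the input that the controller was trained to produce.

Shaw Cortez et al. [1] combine differentiable predictive control with a filter designed to keep this cost low. Their barrier condition is imposed only on an annulus around the boundary of the safe set. A quadratic program (QP) is solved when the sampled state lies in the annulus, and elsewhere the neural policy acts unchecked. The safety argument uses nothing about the policy except its range, and it does not bound how often the trigger fires. We ask what fraction of the samples a filter with this information must take over, and whether an annulus trigger can approach the minimum.

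Interventions have been optimized on finite models, through quantitative games [3] and through reward shaping for a given untrusted controller [4]. Mean-payoff games on finite abstractions also yield nearly optimal self-triggered sampling [5]. For linear plants, maximum hands-off control minimizes actuation time in a finite-horizon transfer [6]. The set-based scheme of [7] is closest to our setting. It guarantees safety and bounds the length of each takeover, but does not minimize their long-run share. The sampled-data trigger of [8] addresses timely activation. In [9], left eigenvectors give conditions under which no controller can reject a disturbance, and we use the same projection in Theorem 2. We are not aware of earlier work that finds the optimal worst-case override rate of a general linear plant.

Our first contribution is a convex formula for this rate under fast sampling, for compact convex safe sets satisfying a strict barrier condition. The lower bound covers all deterministic filters, including those that have memory and inspect the proposed input. The matching upper bound uses only an annulus trigger for a suitably shaped barrier. The proof combines the available storage of Willems [10] with a Legendre transform, in the spirit of Hopf's formula [11]. Our second contribution is to analyze the formula for stabilizable plants with symmetric input sets and matched disturbances. We obtain sharp bounds independent of the dimension, a criterion for the largest rate, and a formula for undamped plants in the limit of large safe sets.

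*Notation:* The support function of a compact set $\mathcal S$ is $s_{\mathcal S}(p)=\max_{z\in\mathcal S}p^\top z$, and $\partial\varphi$ is the subdifferential of a convex function $\varphi$. The mean of an almost periodic function is $\langle f\rangle=\lim_{T\to\infty}\frac1T\int_0^Tf(t)\,dt$.

## II. Background

Consider the plant
$$\dot x=Ax+Bu+w(t),\qquad x\in\mathbb R^n,\tag{1}$$
where $u\in\mathcal U$ is held constant over sampling periods of length $\Delta t$, and $w(t)\in\mathcal W$ is piecewise continuous. At the sampled state $x_k=x(k\Delta t)$, a policy proposes $v_k=\pi(x_k,k\Delta t)\in\mathcal P\subseteq\mathcal U$. The sets $\mathcal P,\mathcal U,\mathcal W$ are nonempty and compact. The safe set $\mathcal C$ is compact and convex.

For a time-invariant safe set $\{h\ge0\}$, the filter of [1] takes over exactly when $x_k$ lies in the annulus $\mathcal A=\{x:-b\le h(x)\le a\}$, where $a,b>0$. It requires that each $x\in\mathcal A$ admit some $u\in\mathcal U$ with
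$$\nabla h(x)^\top(Ax+Bu)+\alpha(h(x))\ge\bar\nu\Delta t+\bar h_x\bar w.\tag{2}$$
Here $\alpha$ is continuous with $\alpha(0)=0$, $\bar\nu>0$ collects Lipschitz constants, and $\bar h_x\bar w$ bounds $|\nabla h^\top w|$ on $\mathcal A$. We compare such filters with a much larger class.

**Definition 1.** A *filter* is a deterministic rule that uses the past, $x_k$ and $v_k$ to choose $\sigma_k\in\{0,1\}$ and $u_k\in\mathcal U$, with $u_k=v_k$ if $\sigma_k=0$. It is *safe from* $x_0$ if $x(t)\in\mathcal C$ for all $t\ge0$, all proposal sequences and all disturbances. Its *override rate* is
$$\sup_{v,w}\ \limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\sigma_k .$$
The infimum of this rate over filters safe from $x_0$ is denoted $\rho(\Delta t,x_0)$.

Every proposal sequence is generated by some policy $\pi(x,t)$, so this is the worst case over policies. Define
$$H_0(p)=s_{\mathcal P}(B^\top p)+s_{\mathcal W}(p),\qquad H_1(p)=\min_{u\in\mathcal U}p^\top Bu+s_{\mathcal W}(p),$$
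$$H=\min\{H_0,\,1+H_1\},\qquad \gamma=H_0-H_1\ge0 .$$
Thus $\gamma(p)$ is the largest reduction of $p^\top\dot x$ that an override can achieve. For convex $\varphi:\mathbb R^n\to\mathbb R$, let
$$D\varphi(p)=\max_{z\in\partial\varphi(p)}p^\top Az .$$
We use the following standard facts.

**Lemma 1 ([12]).** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex.*

*a) $D\varphi(p)$ is the right derivative of $t\mapsto\varphi(e^{A^\top t}p)$ at $0$. Both $\partial$ and $D$ commute with nonnegative linear combinations. For a maximum of two convex functions, $\partial$ is the convex hull of the active subdifferentials, and $D$ is the maximum over the active functions.*

*b) For $\epsilon>0$, the function*
$$V(x)=\max_p\big[p^\top x-\varphi(p)-\tfrac\epsilon2\|p\|^2\big]\tag{3}$$
*has a Lipschitz gradient. The unique maximizer is $p=\nabla V(x)$, and $x-\epsilon p\in\partial\varphi(p)$.*

**Assumption 1.** There are a nonempty compact convex set $\mathcal C_0\subset\operatorname{int}\mathcal C$ and $c_0>0$ such that $Ds_{\mathcal C_0}(p)+H_1(p)\le-c_0\|p\|$ for all $p$.

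This is a strict barrier condition. At each boundary point of $\mathcal C_0$ and for each outward unit normal $p$, some input gives $p^\top\dot x\le-c_0$ for all disturbances. If $\mathcal C=\{h\ge0\}$ for a concave, continuously differentiable $h$ satisfying (2), it holds with $\mathcal C_0=\{h\ge\epsilon\}$ for small $\epsilon>0$.

Computing $\rho$ means solving a state-constrained mean-payoff game with binary decisions. Our aim is to show that this problem becomes convex as $\Delta t\to0$.

## III. A Convex Formula for the Override Rate

We first define the convex program and show that it bounds every filter.

**Definition 2.** A convex function $\varphi:\mathbb R^n\to\mathbb R$ is a *$\theta$-certificate for* $\mathcal C$ if, for all $p$, $\partial\varphi(p)\subset\mathcal C$ and
$$D\varphi(p)+H(p)\le\theta.\tag{4}$$
The infimum of all $\theta$ that admit a certificate is denoted $\theta(\mathcal C)$.

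These constraints are convex in $(\varphi,\theta)$, although $H$ is generally neither convex nor concave. Taking $p=0$ shows that $\theta(\mathcal C)\ge0$. By Lemma 1a), inequality (4) is equivalent to
$$\varphi(e^{A^\top t}p)-\varphi(p)\le\int_0^t\big(\theta-H(e^{A^\top s}p)\big)\,ds\qquad\forall p,\ \forall t\ge0.\tag{5}$$

**Lemma 2.** *For every $x_0\in\mathcal C$, $\liminf_{\Delta t\to0}\rho(\Delta t,x_0)\ge\theta(\mathcal C)$.*

*Proof.* Suppose safe filters with rate less than $\theta$ exist along a sequence $\Delta t\to0$. We construct a $\theta$-certificate.

Fix one such filter. A *history* $\eta$ is a finite list of proposals and disturbance values, each held for one period. The filter determines its decisions and its final state $x(\eta)\in\mathcal C$. Let $E(\eta)\in[0,\infty]$ be the supremum, over all finite continuations of $\eta$ including the empty one, of $\Delta t\sum(\sigma_k-\theta)$ summed over the added steps.

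Some history $\eta_0$ has $E(\eta_0)<\infty$. Otherwise every history could be extended until its total sum from time zero is nonnegative. Repeating this would give an infinite run with override rate at least $\theta$.

If $\eta'$ extends $\eta$ by one step with decision $\sigma$, then
$$E(\eta)\ge\Delta t(\sigma-\theta)+E(\eta').\tag{6}$$
So $E$ is finite on all continuations of $\eta_0$. Taking the supremum over these continuations, define
$$\varphi_{\Delta t}(p)=\sup_\eta\big[p^\top x(\eta)-E(\eta)\big].$$
This function is finite and convex, and
$$\varphi_{\Delta t}(p')-\varphi_{\Delta t}(p)\le s_{\mathcal C}(p'-p)\qquad\forall p,p'.\tag{7}$$

Given $p$ and $\eta$, form $\eta'$ with a proposal maximizing $p^\top Bv$ and a disturbance maximizing $p^\top w$. Whatever the filter does,
$$p^\top x(\eta')\ge p^\top e^{A\Delta t}x(\eta)+\Delta t\,H_\sigma(p)-\kappa\Delta t^2\|p\|,$$
where $\kappa$ depends only on $A,B,\mathcal U,\mathcal W$ for $\Delta t\le1$. Combine this with (6) and $\sigma+H_\sigma\ge H$, and take the supremum over $\eta$:
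$$\varphi_{\Delta t}(e^{A^\top\Delta t}p)-\varphi_{\Delta t}(p)\le\Delta t\,(\theta-H(p))+\kappa\Delta t^2\|p\|.\tag{8}$$

By (7) and the Arzelà–Ascoli theorem, a subsequence of $\varphi_{\Delta t}-\varphi_{\Delta t}(0)$ converges locally uniformly to a convex $\varphi$. The limit satisfies (7), so $\partial\varphi\subset\mathcal C$. Summing (8) at the points $e^{A^\top k\Delta t}p$ for $0\le k<\lfloor t/\Delta t\rfloor$ and passing to the limit gives (5). ∎

The next theorem shows that this bound is exact.

**Theorem 1.** *Suppose Assumption 1 holds.*

*a) For every $\theta>\theta(\mathcal C)$, there are a closed set $\mathcal T$, a law $u^*:\mathbb R^n\to\mathcal U$ and $L>0$ such that, for all sufficiently small $\Delta t$, the filter*
$$(\sigma_k,u_k)=\begin{cases}(0,v_k),&x_k\notin\mathcal T,\\(1,u^*(x_k)),&x_k\in\mathcal T\end{cases}\tag{9}$$
*is safe from every $x_0\in\mathcal C_0$ and overrides at most $\theta N+L/\Delta t$ of any $N$ consecutive samples.*

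*b) For every $x_0\in\mathcal C_0$, $\lim_{\Delta t\to0}\rho(\Delta t,x_0)=\theta(\mathcal C)$.*

*Proof.* a) First we make a certificate strict. Let $s_0=s_{\mathcal C_0}$. Assumption 1 gives $Ds_0+H\le1-c_0\|p\|$, so $\theta(\mathcal C)\le1$. Choose $\theta(\mathcal C)<\theta_0<\theta_1<\theta$ and a $\theta_0$-certificate $\varphi_0$ with $\varphi_0(0)=0$. Choose $\lambda\in(0,1/2]$ with $(1-\lambda)\theta_0+\lambda\le\theta_1$, and set
$$\varphi=\max\{(1-\lambda)\varphi_0+\lambda s_0,\ s_0-M\}.$$
Take $M>0$ so large that the second entry is active only where $\|p\|\ge2/c_0$. With $c_1=\lambda c_0/2$, Lemma 1a) gives
$$D\varphi(p)+H(p)\le\theta_1-2c_1\|p\|.\tag{10}$$
Also $\varphi(0)=0$, and $\partial\varphi$ takes values in the compact set $\mathcal C_1=(1-\lambda)\mathcal C+\lambda\mathcal C_0\subset\operatorname{int}\mathcal C$.

Next we return to the state space. Let $r=\max_{x\in\mathcal C}\|x\|$ and $L=M+1+2r(\theta_1+1)/c_1$. Define $V$ by (3), and write $p=\nabla V(x)$ and $z=x-\epsilon p\in\partial\varphi(p)$. Since $\varphi\ge s_0-M$, we have $V\le M$ on $\mathcal C_0$. Since $0=\varphi(0)\ge\varphi(p)-p^\top z$, we have
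$$V(x)=p^\top z-\varphi(p)+\tfrac\epsilon2\|p\|^2\ge\tfrac\epsilon2\|p\|^2 .$$
Hence $\|x-z\|\le\sqrt{2\epsilon L}$ on $\mathcal D=\{V\le L\}$. Fix $\epsilon$ so small that $\sqrt{2\epsilon L}<\operatorname{dist}(\mathcal C_1,\partial\mathcal C)$ and $\|A\|\sqrt{2\epsilon L}\le c_1$. Then $\mathcal C_0\subset\mathcal D\subset\mathcal C$, and (10) yields
$$p^\top Ax+H(p)\le\theta_1-c_1\|p\|\qquad\text{on }\mathcal D.\tag{11}$$
Because $\varphi$ is $r$-Lipschitz, $V(x)\le2r\|p\|$ on $\mathcal D$. The right side of (11) is therefore at most $-1$ wherever $L-1\le V\le L$.

Now define
$$\mathcal T=\{x:\gamma(\nabla V(x))\ge1\}\cup\{x:V(x)\ge L-1\},\qquad u^*(x)\in\operatorname*{argmin}_{u\in\mathcal U}\nabla V(x)^\top Bu.\tag{12}$$
Let $x\in\mathcal D$ and let $\sigma$ be the decision of (9). If $V(x)<L-1$, then $\sigma+H_\sigma(p)=H(p)$. If $V(x)\ge L-1$, then $\sigma=1$, and $H_1\le H$ gives $p^\top Ax+H_1(p)\le-1$. In both cases $p^\top Ax+H_\sigma(p)\le\theta_1-\sigma$.

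It remains to account for sampling. The function $\nabla V(x)^\top(Ax+Bu+w)$ is Lipschitz in $x$ on bounded sets, uniformly in $u$ and $w$. So there is a constant $\kappa$ such that, for $x_k\in\mathcal D$ and $\Delta t\le1$,
$$\dot V\le\nabla V(x_k)^\top Ax_k+H_{\sigma_k}(\nabla V(x_k))+\kappa\Delta t$$
almost everywhere on the $k$th period. Take $\kappa\Delta t\le\min\{1,\theta-\theta_1\}$ and $\theta\Delta t\le1$. Then $\dot V\le\theta-\sigma_k$ on that period. If $V(x_k)<L-1$, then $V$ rises by at most $1$, and otherwise $\dot V\le0$. Thus $x(t)\in\mathcal D$ for all $t\ge0$. Summing $V(x_{k+1})-V(x_k)\le\Delta t(\theta-\sigma_k)$ and using $0\le V\le L$ gives the bound on overrides.

b) Combine a) with Lemma 2. ∎

The trigger (12) can be written as an annulus. Let $\zeta\ge0$ be smooth with zero set $\mathcal T$. Let $g$ be smooth and nondecreasing, with $g(s)=s$ for $s\le1/4$ and $g(s)=1/2$ for $s\ge1$. Then $h=g(L-V)+\zeta$ satisfies $\{h\ge0\}=\mathcal D$ and $\{h\le1/2\}=\mathcal T$. The form of trigger in [1] therefore loses nothing in the limit, provided that $h$ and the override law may be redesigned. This $h$ dips to the trigger level wherever an override is especially effective, even far from the boundary.

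## IV. Override Rates and the Plant Spectrum

We now analyze $\theta(\mathcal C)$ when the policy and the disturbance act through scaled copies of the input set.

**Assumption 2.** The pair $(A,B)$ is stabilizable and $0\in\operatorname{int}\mathcal C$. The set $\mathcal U=-\mathcal U$ is convex with nonempty interior. Moreover, $\mathcal P=\beta\mathcal U$ and $\mathcal W=\delta B\mathcal U$, with $\beta\in(0,1]$ and $\delta\in[0,1)$.

Define
$$q=\frac{\beta+\delta}{1+\beta}\in(0,1),\qquad q_*=\frac2\pi\arcsin q .$$
For an unrestricted policy and no disturbance, $q=1/2$ and $q_*=1/3$. Under Assumption 2, $\gamma(p)=(1+\beta)s_{\mathcal U}(B^\top p)$ is a seminorm, $H_\sigma=(q-\sigma)\gamma$, and $H=\tau\circ\gamma$, where
$$\tau(y)=qy-\max\{y-1,0\}\le q-m|y-1|,\qquad m=\min\{q,1-q\}.\tag{13}$$

Choose $F$ and $Q\succ0$ with $(A+BF)Q+Q(A+BF)^\top\prec0$, and let $\psi(p)=\sqrt{p^\top Qp}$. For $p\ne0$ we have $D\psi=p^\top AQp/\psi$. Since $\gamma$ dominates a positive multiple of $\|B^\top p\|$, there are $c,\kappa>0$ with
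$$D\psi\le-c\psi+\kappa\gamma.\tag{14}$$
If $\epsilon\kappa\le m$, then $D(\epsilon\psi)+H_1\le-\epsilon c\psi$. For small $\epsilon$, the ellipsoid with support function $\epsilon\psi$ thus satisfies Assumption 1, and Theorem 1 applies.

We write $\theta_\infty$ for the decreasing limit of $\theta(\mathcal C)$ over balls of growing radius. It is the infimum of all $\theta$ for which some convex Lipschitz function satisfies (4).

### A. Dimension-Free Bounds

**Lemma 3.** *We have $\max_{r\ge0}\langle\tau(r|\cos t|)\rangle=q_*$. For every nonzero real seminorm $\Gamma$ on $\mathbb C\cong\mathbb R^2$, there is $r>0$ with $\langle\tau(r\Gamma(e^{it}))\rangle\ge q_*$.*

*Proof.* The first mean increases for $r\le1$. For $r=1/\cos\xi$ with $\xi\in[0,\pi/2)$, it equals $\frac2\pi(qr-r\sin\xi+\xi)$, whose derivative in $r$ is $\frac2\pi(q-\sin\xi)$. The maximum $q_*$ is attained at $r_q=(1-q^2)^{-1/2}$.

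Symmetric compact convex sets in the plane are zonoids [13]. That is, $\Gamma(e^{it})=\Gamma_0\int|\cos(t-s)|\,d\mu(s)$ for some $\Gamma_0>0$ and probability measure $\mu$. Take $r=r_q/\Gamma_0$ and apply Jensen's inequality to the concave function $\tau$. ∎

**Theorem 2.** *Suppose Assumption 2 holds.*

*a) $\theta(\mathcal C)\le q$. If $A$ is Hurwitz, then $\theta_\infty=0$.*

*b) Let $\lambda$ be an eigenvalue of $A$ with $\operatorname{Re}\lambda\ge0$, and let $\Delta t$ be any period with $I_\lambda:=\int_0^{\Delta t}e^{\lambda s}ds\ne0$. There are a policy and a disturbance law such that, under any filter, every bounded trajectory satisfies*
$$\liminf_{N\to\infty}\frac1N\sum_{k<N}\sigma_k\ge q_* .$$
*If $\lambda$ is real, $q_*$ can be replaced by $q$.*

*c) If $A$ is not Hurwitz, then $q_*\le\theta(\mathcal C)\le q$. If $A$ has a real eigenvalue $\lambda\ge0$, then $\theta(\mathcal C)=q$.*

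*Proof.* a) For small $\epsilon$, the subgradients of $\epsilon\psi$ lie in $\mathcal C$, and (13), (14) give $D(\epsilon\psi)+H\le q+\epsilon\kappa$. If $A$ is Hurwitz, take $F=0$. Then $D\psi\le-c\psi$, so a large multiple of $\psi$ satisfies (4) with $\theta=0$.

b) Let $\ell^\top A=\lambda\ell^\top$ with $\ell\ne0$. Stabilizability gives $\ell^\top B\ne0$. For a phase $t_0$, put $t_k=t_0-k\Delta t\operatorname{Im}\lambda$ and
$$\xi_k=\operatorname{Re}(e^{it_k}\ell^\top x_k),\qquad p_k=\operatorname{Re}(e^{it_{k+1}}I_\lambda\ell).$$
Let $\bar v_k$ maximize $\operatorname{sgn}(\xi_k)\,p_k^\top Bu$ over $\mathcal U$, with $\operatorname{sgn}0=1$. The policy proposes $\beta\bar v_k$, and the disturbance is $\delta B\bar v_k$. Both depend only on $x_k$ and $k$. Then
$$\xi_{k+1}=e^{\Delta t\operatorname{Re}\lambda}\xi_k+p_k^\top B(u_k+\delta\bar v_k),$$
so $|\xi_{k+1}|\ge|\xi_k|+(q-\sigma_k)\gamma(p_k)$. Hence
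$$\sigma_k\ge\tau(\gamma(p_k))-|\xi_{k+1}|+|\xi_k| .$$
On a bounded trajectory, the lower limit in b) is thus at least $\lim_N\frac1N\sum_{k<N}\tau(\gamma(p_k))$. This limit exists because $t_k$ follows a circle rotation.

If $\lambda$ is real, take $t_0=0$ and a real $\ell$ scaled so that $\gamma(p_k)=1$. The limit is then $q$. Otherwise, $\Gamma(z)=\gamma(\operatorname{Re}(zI_\lambda\ell))$ is a nonzero seminorm, and we scale $\ell$ as in Lemma 3. The average of the limit over $t_0\in[0,2\pi]$ is then at least $q_*$, so some $t_0$ has the required property.

c) Since $I_\lambda\ne0$ for small $\Delta t$, this follows from a), b) and Theorem 1. ∎

In b) the policy is chosen before the filter. Complete knowledge of the policy therefore does not remove the lower bound.

### B. Plants with the Largest Rate

To build certificates from local information, we use a gluing step.

**Lemma 4.** *Let $\Gamma$ be a norm on $\mathbb R^n$ and $R>0$. Let $\varphi_1$ be finite and convex on $\{\Gamma<R+4\}$, and let $\varphi_2$ be convex and Lipschitz on $\mathbb R^n$. For large $M$, put $\varphi_3=\varphi_2+M(\Gamma-R-1)$. Then $\varphi_3<\varphi_1$ on $\{\Gamma\le R\}$, and there is a convex Lipschitz function equal to $\max\{\varphi_1,\varphi_3\}$ on $\{\Gamma<R+3\}$ and to $\varphi_3$ on $\{\Gamma>R+2\}$.*

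*Proof.* For large $M$, we have $\varphi_3<\varphi_1$ where $\Gamma\le R$, and $\varphi_3>\varphi_1$ where $R+2\le\Gamma\le R+3$. The two definitions thus agree on their overlap. The result is locally convex, hence convex, and it equals a Lipschitz function outside a compact set. ∎

**Theorem 3.** *Suppose Assumption 2 holds. Then $\theta(\mathcal C)=q$ if and only if there is a nonempty compact set $\mathcal S\subset\{p:\gamma(p)=1\}$ with*
$$e^{-A^\top t}\operatorname{conv}\mathcal S\subset\operatorname{conv}\mathcal S\qquad\forall t\ge0.\tag{15}$$
*In particular, this property does not depend on $\mathcal C$, $\beta$ or $\delta$.*

*Proof.* Suppose $\mathcal S$ exists, and let $\varphi$ be a $\theta$-certificate. Its maximum over $\operatorname{conv}\mathcal S$ is attained at some $p\in\mathcal S$. For $z\in\partial\varphi(p)$, (15) gives $z^\top(e^{-A^\top t}p-p)\le0$, so $p^\top Az\ge0$. Thus $\theta\ge H(p)=q$, and Theorem 2a) gives $\theta(\mathcal C)=q$.

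Suppose no such $\mathcal S$ exists. Put $R=(\kappa+1)/c$. By (14),
$$D\psi\le-1+\kappa|\gamma-1|\qquad\text{where }\psi\ge R.\tag{16}$$
We claim that some continuously differentiable convex $\varphi_1$ has $D\varphi_1<0$ on the compact set $\mathcal Z=\{\gamma=1,\ \psi\le R+3\}$.

If not, the restrictions $D\varphi|_{\mathcal Z}$ for such functions $\varphi$ form a convex cone in $C(\mathcal Z)$ that misses the open cone of negative functions. By the Hahn–Banach and Riesz theorems, some probability measure $\mu$ on $\mathcal Z$ satisfies $\int D\varphi\,d\mu\ge0$ for all these $\varphi$. Let $\mathcal S=\operatorname{supp}\mu$. Taking $\varphi(p)=e^{jx^\top p}$ with $j>0$ gives
$$\int p^\top Ax\;e^{jx^\top p}\,d\mu(p)\ge0 .$$
For almost every $x$, the function $s_{\mathcal S}$ is differentiable at $x$, and $\nabla s_{\mathcal S}(x)$ is the unique maximizer of $x^\top p$ on $\mathcal S$. After normalization, the measures $e^{jx^\top p}d\mu$ concentrate at this point as $j\to\infty$. Hence $\nabla s_{\mathcal S}(x)^\top Ax\ge0$ almost everywhere. By Fubini's theorem, the locally Lipschitz function $t\mapsto s_{\mathcal S}(e^{At}x)$ is nondecreasing for almost every $x$, and by continuity for every $x$. This is (15), a contradiction. The claim follows.

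Apply Lemma 4 with $\Gamma=\psi$ and $\varphi_2=0$, and call the result $\varphi$. By the claim, compactness of $\{\psi\le R+3\}$, and (16), there are $c_2,\kappa_2>0$ with $D\varphi\le-c_2+\kappa_2|\gamma-1|$ everywhere. For small $\epsilon$, (13) shows that $\epsilon\varphi$ is a $(q-\epsilon c_2)$-certificate for $\mathcal C$.

Finally, changing $\beta$ only rescales $\mathcal S$, and the criterion involves neither $\mathcal C$ nor $\delta$. ∎

### C. Undamped Plants

For undamped plants and large safe sets, the convex program reduces to an average along the adjoint flow. Averages of support functions along this flow appear in the time-optimal damping of oscillators [14].

**Theorem 4.** *Suppose Assumption 2 holds and $A^\top=-A$. Then*
$$\theta_\infty=\sup_p\ \big\langle H(e^{A^\top t}p)\big\rangle.\tag{17}$$
*Suppose in addition that there is one input and that $A$ has eigenvalues $\pm i\omega_1,\dots,\pm i\omega_d$ with $\omega_j>0$.*

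*a) If the $\omega_j$ are rationally independent, then $\theta_\infty=q_*$.*

*b) If $\omega_j=2j-1$ and $q=1/2$, then $\theta_\infty=d/(2d+1)$.*

*Proof.* Let $\bar\theta\ge0$ be the right side of (17). Adjoint orbits are bounded, so (5) gives $\theta_\infty\ge\bar\theta$.

For the converse, fix $\eta>0$ and $\epsilon=m/\kappa$. Choose $R$ so that $D(\epsilon\psi)+H\le1-\epsilon c\psi\le0$ for $\|p\|\ge R$. The averages $\frac1T\int_0^TH(e^{A^\top t}p)\,dt$ are uniformly Lipschitz in $p$ and converge pointwise, hence uniformly on balls. Choose $T$ so that the average is at most $\bar\theta+\eta$ for $\|p\|\le R+4$. Take a smooth $\tilde H$ with $H\le\tilde H\le H+\eta$, and set
$$\varphi_1(p)=M_1\|p\|^2+\int_0^T(1-t/T)\,\tilde H(e^{A^\top t}p)\,dt .$$
For large $M_1$ this is convex on $\|p\|<R+4$. The flow preserves $\|p\|$, so integration by parts gives, on this ball,
$$D\varphi_1(p)=-\tilde H(p)+\frac1T\int_0^T\tilde H(e^{A^\top t}p)\,dt\le-H(p)+\bar\theta+2\eta .$$
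Apply Lemma 4 with $\Gamma=\|\cdot\|$ and $\varphi_2=\epsilon\psi$. Since $D\Gamma=0$, the result satisfies (4) with $\theta=\bar\theta+2\eta$. This proves (17).

Here stabilizability implies controllability. With one input, the functions $\gamma(e^{A^\top t}p)$ are therefore exactly the functions $|f|$, where $f(t)=\operatorname{Re}\sum_jz_je^{i\omega_jt}$ and $z\in\mathbb C^d$.

a) By the Kronecker–Weyl theorem, the mean can be computed with independent uniform phases in place of $\omega_jt$. The complex sum then has a rotation-invariant distribution. Its real part is distributed as $r\cos t$, with $t$ uniform and independent of the random radius $r$. Lemma 3 gives $\theta_\infty\le q_*$, and Theorem 2 gives equality.

b) Now $\tau(y)=(1-|y-1|)/2$. With $K=2d+1$, we must show that $\min_f\big\langle\big||f|-1\big|\big\rangle=1/K$.

No frequency is divisible by $K$, so the $K$ values $f(t+2\pi j/K)$, $0\le j<K$, sum to zero. Their signs sum to an odd integer. Hence $\sum_j\big||f(t+2\pi j/K)|-1\big|\ge1$, and averaging in $t$ gives the lower bound.

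For the upper bound we use the classical interpolation method of $L^1$ approximation [15]. Let $P$ be the odd polynomial of degree at most $2d-1$ with $P(\sin(j\pi/K))=1$ for $j=1,\dots,d$. Then $f(t)=P(\sin t)$ has the allowed frequencies. The polynomial $1-P$ has at most $d+1$ terms. By Descartes' rule of signs, the $d$ nodes are its only positive zeros, and they are simple. Thus $\operatorname{sgn}\sin t-f(t)$ has the sign of $\sin Kt$ almost everywhere. Since $f$ is orthogonal to $\operatorname{sgn}\sin Kt$,
$$\big\langle\big||f|-1\big|\big\rangle\le\langle|\operatorname{sgn}\sin t-f|\rangle=\langle\operatorname{sgn}\sin t\cdot\operatorname{sgn}\sin Kt\rangle=1/K.\qquad∎$$

Resonance is therefore costly. For $q=1/2$ and frequencies $1,3,5$, we have $\theta_\infty=3/7$, while arbitrarily close rationally independent frequencies give $\theta_\infty=1/3$.

## V. Examples

*The scalar plant of [1].* Let $\dot x=x+u+w$ with $\mathcal P=\mathcal U=[-2,2]$, and allow any disturbance with $|w|\le0.3$. Then $q=0.575$. By Theorem 2b), at $\Delta t=0.01$ some policy and disturbance force every filter that keeps the state bounded to override at least 57.5% of the samples. This includes filters for the moving corridor of [1]. For a fixed corridor around the origin, Theorem 1 approaches this rate as $\Delta t\to0$.

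*An unstable focus.* Let
$$A=\mu I+J,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\mu\ge0,$$
under Assumption 2, with $\mathcal U$ scaled so that $\gamma(p)=|p_2|$.

**Proposition 1.** *For this plant, $\theta_\infty$ is continuous in $\mu$, equals $q_*$ at $\mu=0$, and equals $q$ exactly when $\mu\ge1$. Consequently, for fixed $\beta$ and $\delta$, the set of values of $\theta_\infty$ over all plants satisfying Assumption 2 is $\{0\}\cup[q_*,q]$.*

*Proof.* The value at $\mu=0$ is given by Theorem 4a).

If $\mathcal S$ satisfies the criterion of Theorem 3, so does $\mathcal S\cup-\mathcal S$. Its convex hull is $\operatorname{conv}\{\pm p',\pm p''\}$ for two points on the line $p_2=1$. They are distinct because $A$ has no real eigenvector. In the basis $(p',p'')$, the hull is the $\ell^1$ unit ball. Let $(a_{ij})$ be the matrix of $A^\top$ in this basis. By the standard invariance test for this ball [16], (15) is equivalent to $a_{11}\ge|a_{21}|$ and $a_{22}\ge|a_{12}|$. Since the trace is $2\mu$,
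$$\mu^2+1=\det A\le2a_{11}a_{22}\le2\mu^2,$$
so $\mu\ge1$. Conversely, if $\mu\ge1$, the basis $(1,1)$, $(-1,1)$ passes the test.

For upper semicontinuity at $\mu_0$, take a strict certificate as in (10), with Lipschitz constant $\Lambda$. Replacing $\mu_0$ by $\mu$ changes $D\varphi(p)$ by at most $|\mu-\mu_0|\Lambda\|p\|$. The margin in (10) absorbs this for $\mu$ near $\mu_0$.

Lower semicontinuity at $0$ follows from Theorem 2c). For $\mu>0$, let $\varphi$ be any certificate. By convexity, its least Lipschitz constant is $\Lambda=\limsup_{\|p\|\to\infty}\varphi(p)/\|p\|$. From (5) and $-H(p)\le\|p\|$,
$$\varphi(p)\le\varphi(e^{-A^\top t}p)+\theta t+\frac{1-e^{-\mu t}}{\mu}\|p\| .$$
Thus $\Lambda\le e^{-\mu t}\Lambda+(1-e^{-\mu t})/\mu$, so $\Lambda\le1/\mu$. Along any sequence $\mu_j\to\mu_0>0$, $\theta$-certificates vanishing at $0$ therefore have a locally uniformly convergent subsequence. The limit satisfies (5) at $\mu_0$, which proves lower semicontinuity.

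The last statement follows from Theorem 2 and the intermediate value theorem. ∎

*A round corridor.* Let $A=J$, $B=I$, $\mathcal P=\mathcal U=[-1,1]^2$ and $\mathcal W=\{0\}$. Along an adjoint orbit, $\gamma$ is a shifted periodic extension of $r\cos t$, $|t|\le\pi/4$. Formula (17) and the calculation in Lemma 3 give
$$\theta_\infty=\frac4\pi\arcsin\frac1{2\sqrt2}\approx0.460 .$$

The quadratic barrier of [1], centered at the origin, instead triggers when $\|x_k\|\ge R_0$ for some $R_0>0$. Take any override law, start at $x_0\ne0$, and let the policy maximize $x_k^\top v$. With $y_k=\gamma(x_k/\|x_k\|)\in[2,2\sqrt2]$,
$$\|x_{k+1}\|-\|x_k\|\ge\Delta t\,(\tfrac12-\sigma_k)y_k-O(\Delta t^2).$$
The norm changes by at most $2\Delta t$ per step. Put $g_k=\max\{R_0-\|x_k\|,-2\Delta t\}$. For small $\Delta t$, we eventually have $|g_k|\le2\Delta t$ and $y_{k+1}-y_k=O(\Delta t)$. Checking the cases $\sigma_k=0$ and $\sigma_k=1$ gives
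$$\frac{g_{k+1}}{y_{k+1}}-\frac{g_k}{y_k}\le\Delta t\,(\sigma_k-\tfrac12)+O(\Delta t^2).$$
Summing shows that the round trigger has rate at least $1/2-O(\Delta t)$. For a wide corridor and fast sampling, the trigger (12) is therefore strictly better.

These results have several limitations. Theorem 1 treats linear plants and fixed convex safe sets, and it gives no convergence rate in $\Delta t$. The convex program is infinite-dimensional, and we have no closed form for the focus with $0<\mu<1$. The law (12) saves overrides by making each one as strong as possible, which produces bang-bang inputs. Finally, the rates are worst-case, and a well-trained policy may need far fewer overrides.

## VI. Conclusion

For linear plants and compact convex safe sets satisfying a strict barrier condition, the least worst-case override rate under fast sampling is the value of a convex program. A memoryless annulus trigger approaches this value. Under Assumption 2, the rate of every non-Hurwitz plant lies between $\frac2\pi\arcsin q$ and $q$, and both bounds are sharp. For an unrestricted policy without disturbances, they are one third and one half. The exact rate at a fixed sampling period and the extension to nonlinear plants are left open.

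## References

[1] W. Shaw Cortez, J. Drgona, A. Tuor, M. Halappanavar, and D. Vrabie, "Differentiable predictive control with safety guarantees: A control barrier function approach," arXiv:2208.02319, 2022.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," in *European Control Conference*, 2019.

[3] G. Avni, R. Bloem, K. Chatterjee, T. A. Henzinger, B. Könighofer, and S. Pranger, "Run-time optimization for learned controllers through quantitative games," in *Computer Aided Verification*, 2019.

[4] K. Miller, C. K. Zeitler, W. Shen, K. Hobbs, S. Mitra, J. Schierman, and M. Viswanathan, "Searching for optimal runtime assurance via reachability and reinforcement learning," arXiv:2310.04288, 2023.

[5] G. de A. Gleizer, K. Madnani, and M. Mazo Jr., "Self-triggered control for near-maximal average inter-sample time," arXiv:2105.03110, 2021.

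[6] M. Nagahara, D. E. Quevedo, and D. Nešić, "Maximum hands-off control: A paradigm of control effort minimization," *IEEE Trans. Automatic Control*, vol. 61, 2016.

[7] A. Sperilă, S. Olaru, and S. Drobot, "Set-based and dynamical feedback-augmented hands-off control," arXiv:2503.11795, 2025.

[8] J. Borquez, "Timely activation of safety filters via one-step reachability expansion," arXiv:2609.17904, 2026.

[9] P. Trodden, J. M. Maestre, and H. Ishii, "On the limits of robust control under adversarial disturbances," arXiv:2507.03630, 2025.

[10] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[11] E. Hopf, "Generalized solutions of non-linear equations of first order," *J. Math. Mech.*, vol. 14, 1965.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[13] E. D. Bolker, "A class of convex bodies," *Trans. Amer. Math. Soc.*, vol. 145, 1969.

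[14] A. K. Fedorov and A. I. Ovseevich, "Asymptotic control theory for a system of linear oscillators," *Moscow Math. J.*, vol. 16, 2016.

[15] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[16] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*, 2nd ed. Birkhäuser, 2015.
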